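# A Short Analysis of Local Search for Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering with outliers, we open centres in a metric space and pay to connect all but $z$ of the data points to them. Friggstad, Khodamoradi, Rezapour and Salavatipour analyzed multiswap local search for these problems in doubling metrics and in minor-closed families of graphs. They proved that it is a PTAS for facility location with uniform opening costs. For $k$-median and $k$-means, they proved that it reaches cost $(1+\epsilon)\cdot OPT$ with $(1+\epsilon)k$ centres and no extra outliers.

We give a short deterministic proof of both theorems. It uses a single test swap, read off from a vertex of a polytope defined by four equations. For doubling metrics the proof is self-contained and needs swaps of size only polynomial in $1/\epsilon$. For minor-closed families it uses only the Alon–Seymour–Thomas separator theorem. The bicriteria ratios $3+\epsilon$ and $25+\epsilon$ for general metrics follow in a few more lines.

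## 1 Introduction

Centre-based clustering represents a data set by a few centres and charges each point for its distance to the nearest one. In $k$-median we open $k$ centres and pay the distances, and in $k$-means we pay their squares. In uncapacitated facility location (UFL), a price per centre replaces the bound $k$. A handful of remote points can dominate any of these objectives. For this reason Charikar et al. [6] introduced the versions in which $z$ points, the *outliers*, may be left unserved.

Outliers complicate the analysis of local search. Usually one cuts a local and a global optimum into small parts and tests one swap per part. With outliers, such a swap may abandon more points than it picks up. Friggstad, Khodamoradi, Rezapour and Salavatipour [12] overcame this obstacle, and this paper gives a simpler proof of their approximation guarantees.

### 1.1 Related work

Without outliers, local search gives constant factors in general metrics [2, 15]. It gives a PTAS in doubling metrics [13], and in minor-free and fixed-dimensional Euclidean metrics [9]. Bicriteria Euclidean results came earlier [4, 10].

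With outliers, iterative LP rounding gives constant factors in general metrics [16]. There are also fast low-dimensional schemes that keep $k$ centres but discard $(1+\epsilon)z$ points [7, 8]. These relax the other constraint and do not concern local search.

We know of no proof of the theorems below other than that of [12]. In doubling metrics it starts from the randomized partition theorem of [13] and balances the number of centres in each part. It then matches the outliers of the two solutions, builds a graph on the parts, and cuts that graph into overlapping groups. Finally, it reassigns four types of points. The recent work of Friggstad and Wu [14] on capacitated facility location follows the same grouping template.

Several of our ingredients have precedents.

- Cutting out a smallest ball with many centres and guarding it by a few points is the method of Bhattiprolu and Har-Peled [5], applied to clustering by Bandyapadhyay and Varadarajan [4]. Their guards are new points of $\mathbb R^d$, whereas ours are centres of the local optimum.
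- We choose the radius of the ball by standard region growing [3]. Nets scaled by the distance to the other solution appear in [13].
- Opening the optimum centres of a few parts without closing their local centres is an idea of [12].
- Passing to an almost integral vertex is the classical argument behind the Shapley–Folkman lemma. It is used algorithmically for outliers in [16].
- The Voronoi contraction in Section 4 is from [9], and the rerouting in Section 5 is from [15].

### 1.2 Our results

Fix $0<\epsilon\le1$ and $q\ge1$. Connecting a point costs the $q$-th power of its distance, so $q=1$ gives $k$-median and $q=2$ gives $k$-means. The following are Theorems 1–3 of [12], with explicit swap sizes.

**Theorem 1.** *For uniform-cost UFL with outliers, $\rho$-swap local search finds a $(1+\epsilon)$-approximation in polynomial time. Here $\rho=(2dq/\epsilon)^{O(d)}$ in metrics of doubling dimension $d$, and $\rho=O(h^3/\epsilon^3)$ in graphs that exclude a minor on $h$ vertices.*

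**Theorem 2.** *For $k$-clustering with outliers, in the same metrics and with the same $\rho$, local search finds in polynomial time a solution with at most $(1+\epsilon)k$ centres, at most $z$ outliers, and cost at most $(1+\epsilon)\cdot OPT$. In the minor-free case, an exact local optimum costs at most $OPT$.*

**Theorem 3.** *In general metrics, with $\rho=O(1/\epsilon^2)$ and the same bounds on centres and outliers, the cost is at most $(3+\epsilon)\cdot OPT$ for $k$-median and at most $(25+\epsilon)\cdot OPT$ for $k$-means.*

For comparison, the arXiv version of [12] proves Theorem 2 with swaps of size $(d/\epsilon)^{\Theta(d/\epsilon)}$ and $O_h(1/\epsilon^7)$, respectively. That paper also gives locality gap examples, which are independent of these theorems and which we do not revisit.

The proof for doubling metrics consists of two lemmas. Lemma 1 replaces the partition theorem of [13] by greedy removal of balls. Lemma 2 replaces the balancing, matching and grouping by the choice of one vertex of a polytope. It uses no geometry and serves unchanged for all three theorems.

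**Outline of the paper:** Section 2 proves the two lemmas and Theorem 1 for doubling metrics. Section 3 deduces Theorem 2 for these metrics. Section 4 treats minor-closed families, and Section 5 proves Theorem 3.

### 1.3 Preliminaries and Notation

The input consists of $n$ points $\mathcal X$, a finite set $\mathcal C$ of candidate centres, a metric $\delta$, and an integer $0\le z<n$. As in [12], $k$-means with unrestricted centres in $\mathbb R^d$ reduces to this setting by [17].

For nonempty $T\subseteq\mathcal C$, let $\operatorname{cost}(T)$ be the sum of the $n-z$ smallest values $\delta(j,T)^q$, $j\in\mathcal X$. Serving points fractionally is never cheaper than serving the $n-z$ cheapest ones:

$$\operatorname{cost}(T)\le\sum_{j\in\mathcal X}y_j\,\delta(j,T)^q\qquad\text{whenever } y\in[0,1]^{\mathcal X}\text{ and }\sum_j y_j=n-z.\tag{1}$$

In *uniform-cost UFL*, the objective is $\Phi(T)=\operatorname{cost}(T)+f|T|$ for a given $f\ge0$, and every nonempty $T$ is feasible. In *$k$-clustering*, the objective is $\Phi(T)=\operatorname{cost}(T)$. There a nonempty $T$ is feasible for the algorithm if $|T|\le(1+\epsilon)k$, while $OPT$ is the minimum over $|T|\le k$.

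We write $B(p,\lambda)$ for the closed ball of radius $\lambda$ around $p$. A metric has doubling dimension (at most) $d\ge1$ if every ball is covered by $2^d$ balls of half its radius. By iteration, for $\alpha\ge1$, a ball of radius $\alpha\lambda$ is covered by $(2\alpha)^d$ balls of radius $\lambda$.

## 2 Uniform-Cost UFL with Outliers in Doubling Metrics

We analyze the algorithm of [12] with the usual improvement threshold [2]. Call $T$ a *neighbour* of $S$ if $|T\setminus S|\le\rho$ and $|S\setminus T|\le\rho$.

> **Algorithm 1: $\rho$-Swap Local Search**
>
> 1. Start with any feasible set $S$.
> 2. While some feasible neighbour $T$ has $\Phi(T)<\bigl(1-\frac{\tau}{2|\mathcal C|}\bigr)\Phi(S)$, replace $S$ by $T$.
> 3. Return $S$.

We take $\tau=\epsilon/60$. An iteration examines $|\mathcal C|^{O(\rho)}$ sets and $\Phi$ halves every $O(|\mathcal C|/\tau)$ iterations, so the running time is polynomial in the input size. The analysis below is also valid for $\tau=0$, which describes exact local optima.

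### 2.1 Notation and an Outline

Let $S$ be the output, let $O$ be an optimum solution, and put $N=|S|+|O|$. The two sets may intersect. Since $N\le2|\mathcal C|$, the stopping rule gives

$$\Phi(T)\ge(1-\tau\theta)\,\Phi(S)\qquad\text{for every feasible neighbour }T\text{ and every }\theta\ge1/N.\tag{2}$$

For every point $j$, outlier or not, let $\sigma(j)$ and $\sigma^*(j)$ be nearest centres in $S$ and $O$. Put $c_j=\delta(j,S)^q$ and $c_j^*=\delta(j,O)^q$. Let $A$ and $A^*$ be the sets of $n-z$ points served by $S$ and by $O$.

**Definition 1.** Let $r\ge1$ and $0<\eta\le1$. An *$(r,\eta)$-division* consists of a partition $S=K\cup S_1\cup\dots\cup S_m$ and a cover $O=O_1\cup\dots\cup O_m$, with empty sets allowed, such that

$$|S_i|,|O_i|\le r\ \text{ for all } i,\qquad |K|+\sum_i|O_i|\le|O|+\eta N.$$

A *hybrid* is a set of centres that contains $K$ and, for each $i$, contains $S_i$ or $O_i$. The division has *error* $E$ if there are numbers $e_j\ge0$ with $\sum_{j\in A\cap A^*}e_j=E$ and

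$$\delta(j,T)^q\le\max(c_j,c_j^*)+e_j\qquad\text{for every hybrid }T\text{ and every }j\in\mathcal X.\tag{3}$$

The centres of $K$ are never closed, and each $S_i$ may be traded for $O_i$. With $\delta(j,\emptyset)=\infty$, condition (3) implies that hybrids are nonempty.

The plan is to find a division with small error, and then to use it to move a fraction $\theta$ of the way from $S$ to $O$ in one swap. This swap cannot improve $S$ by much, so $O$ cannot be much better than $S$.

### 2.2 Partitioning the Centres

**Lemma 1.** *Let $\delta$ have doubling dimension $d$ and let $0<\eta\le1$. There are a partition of $S\cup O$ into parts of size at most $r=(2d/\eta)^{O(d)}$ and a set $K\subseteq S$ with $|K|\le\eta N$ that have the following property. If $u\in S$ and $v\in O$ lie in different parts, then some centre of $K$ is within distance $\eta\,\delta(u,v)$ of $u$ or of $v$.*

**Proof.** Set
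$$\ell=\lceil6d/\eta\rceil,\qquad g=1+(72\ell/\eta^2)^d,\qquad t=\lceil2g/\eta\rceil,\qquad r=8^dt.$$
Starting with $U=S\cup O$ and $K=\emptyset$, we remove one part from $U$ in each round. Once $|U|<t$, whatever remains is the last part.

*Choosing the part.* Among all balls centred in $U$ that contain at least $t$ points of $U$, let $B(p,\lambda)$ have the smallest radius. As $t\ge2$, we have $\lambda>0$. The ball $B(p,2\lambda)$ is covered by $8^d$ balls of radius $\lambda/4$. Each has diameter less than $\lambda$, so by minimality it holds fewer than $t$ points of $U$. Hence the sets
$$U_s=U\cap B\bigl(p,(1+s/\ell)\lambda\bigr),\qquad 0\le s\le\ell,$$
all have between $t$ and $8^dt$ points. Since $(1+\eta/2)^\ell\ge8^d$, some integer $0\le i<\ell$ satisfies $|U_{i+1}\setminus U_i|\le\frac\eta2|U_i|$. The new part is $P=U_{i+1/2}$.

*Choosing the centres to keep.* Let $R=2\lambda+\delta(p,S)$. Add the following to $K$:

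- **(a)** all centres of $S$ in the shell $U_{i+1}\setminus U_i$;
- **(b)** a centre of $S$ nearest to $p$;
- **(c)** one centre of $S$ from each ball that contains one, in a cover of $B(p,2R/\eta)$ by at most $g-1$ balls of radius $\eta R/(18\ell)$.

Items (b) and (c) draw on all of $S$, including centres no longer in $U$. The round adds at most $\frac\eta2|P|+g\le\eta|P|$ centres, so in the end $|K|\le\eta N$.

*Separated pairs.* Consider the round in which the first of $u,v$ is removed, and write $D=\delta(u,v)$. One of the two lies in $P\subseteq B(p,2\lambda)$ and the other in $U\setminus P$. If $u$ is in the shell, then $u\in K$ and we are done. Otherwise $D\ge\lambda/(2\ell)$, because the boundary of $P$ runs through the middle of the shell. Moreover $\delta(p,S)\le\delta(p,u)\le2\lambda+D$, and so
$$R\le4\lambda+D\le9\ell D.$$

If $R\le\eta D$, then the centre (b) is within $R\le\eta D$ of whichever of $u,v$ lies in $P$. If $R>\eta D$, then $\delta(p,u)\le2\lambda+D\le2R/\eta$, so one of the centres (c) is within $\eta R/(9\ell)\le\eta D$ of $u$. ∎

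### 2.3 Selecting One Swap

**Lemma 2.** *In any metric, suppose there is an $(r,\eta)$-division with error $E$, and let $\rho\ge12r/\eta$. Then there are a nonempty neighbour $T$ of $S$ and a number $\theta\in[1/N,1]$ such that*

$$\operatorname{cost}(T)\le(1-\theta)\operatorname{cost}(S)+\theta\bigl(\operatorname{cost}(O)+E\bigr),\tag{4}$$

$$|T|\le(1-\theta)|S|+\theta\bigl(|O|+2\eta N\bigr).\tag{5}$$

**Proof.** If $N\le4r/\eta$, take $T=O$ and $\theta=1$. Otherwise let $\theta=4r/(\eta N)$.

*Fractional swaps.* Each $x\in[0,1]^m$ defines a hybrid
$$T(x)=K\ \cup\bigcup_{i:\,x_i<1}S_i\ \cup\bigcup_{i:\,x_i>0}O_i.$$
For each point $j$, fix indices $i,i'$ with $\sigma(j)\in K\cup S_i$ and $\sigma^*(j)\in O_{i'}$, and write $a_j=x_i$ and $b_j=x_{i'}$. Then $\sigma(j)$ is open in $T(x)$ if $a_j<1$, and $\sigma^*(j)$ is open if $b_j>0$.

We serve $j$ to the extent $y_j$ and give it a budget $L_j$, as follows. Both are affine functions of $x$, and $w^+$ denotes $\max(w,0)$.

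| Point $j$ | $y_j$ | $L_j$ |
|---|---|---|
| in $A\setminus A^*$ | $1-a_j$ | $(1-a_j)\,c_j$ |
| in $A^*\setminus A$ | $b_j$ | $b_j\,c_j^*$ |
| in $A\cap A^*$ | $1$ | $c_j+a_j\bigl((c_j^*-c_j)^++e_j\bigr)-b_j\,(c_j-c_j^*)^+$ |
| in neither | $0$ | $0$ |

We claim that
$$y_j\,\delta(j,T(x))^q\le L_j.\tag{6}$$
In the first two rows, the relevant centre is open whenever $y_j>0$. The last row is trivial. For the third row:

- If $a_j<1$ and $b_j=0$, then $\sigma(j)$ is open and $L_j\ge c_j$.
- If $a_j<1$ and $b_j>0$, then both centres are open and $L_j\ge\min(c_j,c_j^*)$.
- If $a_j=1$ and $b_j>0$, then $\sigma^*(j)$ is open and $L_j\ge c_j^*$.
- If $a_j=1$ and $b_j=0$, then $L_j=\max(c_j,c_j^*)+e_j$ and (3) applies.

*Choosing $x$.* Consider the polytope of all $x\in[0,1]^m$ at which the four affine functions
$$\sum_jy_j,\qquad\sum_jL_j,\qquad\sum_ix_i\bigl(|O_i|-|S_i|\bigr),\qquad\sum_ix_i\bigl(|O_i|+|S_i|\bigr)$$
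take the same values as at $(\theta,\dots,\theta)$. It is nonempty, so it has a vertex $x$. There are only four equations, so at most four coordinates of $x$ lie strictly between $0$ and $1$. Let $T=T(x)$.

The first function equals $n-z$ at both $(0,\dots,0)$ and $(1,\dots,1)$. The second equals $\operatorname{cost}(S)$ and $\operatorname{cost}(O)+E$ at these two points. At $x$, therefore, the first equals $n-z$ and the second equals the right side of (4). Now (1) and (6) give (4).

The third function is at most $\theta(|O|-|S|+\eta N)$ at $x$, by Definition 1. A fractional coordinate contributes at most $|S_i|+|O_i|$ centres to $T$. This exceeds its fractional count $(1-x_i)|S_i|+x_i|O_i|$ by at most $r$. Thus
$$|T|\le|S|+\theta\bigl(|O|-|S|+\eta N\bigr)+4r,$$
which is (5) because $4r=\theta\eta N$.

The fourth function is at most $\theta(1+\eta)N\le8r/\eta$ at $x$. So $T$ closes at most $8r/\eta$ centres and opens at most $8r/\eta+4r\le\rho$. ∎

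### 2.4 Analyzing Algorithm 1

Define $\eta=\Theta(\epsilon/q)$ by $(1+2\eta)^q=1+\epsilon/6$. Take the parts $P_i$ and the set $K$ from Lemma 1, and put $S_i=(P_i\cap S)\setminus K$ and $O_i=P_i\cap O$. This is an $(r,\eta)$-division.

To bound its error, fix $j$ and let $M=\max(\delta(j,S),\delta(j,O))$. If $\sigma(j)$ and $\sigma^*(j)$ lie in the same part, then every hybrid contains one of them. Otherwise, since they are at distance at most $2M$, Lemma 1 gives $\delta(j,K)\le(1+2\eta)M$. Hence (3) holds with $e_j=\frac\epsilon6(c_j+c_j^*)$, and the division satisfies

$$\eta\le\frac{\epsilon}{12},\qquad E\le\frac\epsilon6\bigl(\operatorname{cost}(S)+\operatorname{cost}(O)\bigr).\tag{7}$$

From here on we use only (7). Let $\rho=\lceil12r/\eta\rceil$ and take $T$ and $\theta$ from Lemma 2. Adding $f$ times (5) to (4) and applying (2),
$$(1-\tau\theta)\Phi(S)\le\Phi(T)\le(1-\theta)\Phi(S)+\theta\bigl(\Phi(O)+E+2\eta fN\bigr).$$
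Subtracting $(1-\theta)\Phi(S)$, dividing by $\theta$ and using (7), we obtain

$$(1-\tau)\Phi(S)\le\Phi(O)+\frac\epsilon6\bigl(\Phi(S)+\Phi(O)\bigr).\tag{8}$$

Therefore $\Phi(S)\le\frac{1+\epsilon/6}{1-\epsilon/3}\,\Phi(O)\le(1+\epsilon)\cdot OPT$. This proves Theorem 1 for doubling metrics.

## 3 $k$-Median and $k$-Means with Outliers

For $k$-clustering, the only additional thing to check is that the neighbour from Lemma 2 is feasible. Take any division with $\eta\le\epsilon/12$. Since $N\le3k$, both $|S|$ and $|O|+2\eta N$ are at most $(1+\epsilon)k$. By (5), so is $|T|$. Hence (2) applies, and together with (4) it gives

$$(1-\tau)\operatorname{cost}(S)\le\operatorname{cost}(O)+E.\tag{9}$$

For a division satisfying (7), this implies (8), and again $\operatorname{cost}(S)\le(1+\epsilon)\cdot OPT$. The solution discards $z$ points by the definition of $\operatorname{cost}$. This proves Theorem 2 for doubling metrics.

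## 4 Extension to Minor-Closed Families of Graphs

Let $\delta$ be the shortest-path metric of a connected graph $G$ with positive edge lengths, where $\mathcal X$ and $\mathcal C$ consist of vertices. (Edges of length zero can be contracted.) Suppose $G$ excludes a minor on $h$ vertices, so it has no $K_h$ minor. We construct a division with $\eta=\epsilon/12$ and error $0$.

We use the following standard consequence of the separator theorem, in the manner of Frederickson [11]. Appendix A gives its proof.

**Lemma 3.** *Let $G'$ be a graph on vertex set $F$ with no $K_h$ minor, and let $0<\eta\le1$. There are regions $W_1,\dots,W_m$ covering $F$, each of size at most $r=O(h^3/\eta^2)$, such that every edge has both ends in some region and $\sum_i|W_i|\le(1+\eta/2)|F|$.*

Map each vertex $w$ of $G$ to its nearest centre $\nu(w)$ in $F=S\cup O$, breaking ties by a fixed order of $F$. All vertices on a shortest path from $w$ to $\nu(w)$ have the same image, so each set $\nu^{-1}(v)$ is connected. Contracting these sets yields a minor $G'$ of $G$ on vertex set $F$.

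Apply Lemma 3 to $G'$. Let $K$ consist of the centres of $S$ that lie in two or more regions, and put $S_i=(W_i\cap S)\setminus K$ and $O_i=W_i\cap O$. Both $|K|$ and $\sum_i|O_i|-|O|$ are at most $\sum_i|W_i|-|F|\le\eta N/2$. So this is an $(r,\eta)$-division.

**Lemma 4.** *This division has error $0$.*

**Proof.** Fix a hybrid $T$ and a point $j$, and let $M=\max(\delta(j,S),\delta(j,O))$. If $w$ lies on a shortest path from $j$ to $v\in\{\sigma(j),\sigma^*(j)\}$, then
$$\delta(j,\nu(w))\le\delta(j,w)+\delta(w,v)\le M.$$
Applying $\nu$ to these two paths gives a walk in $G'$ from $\sigma(j)$ to $\sigma^*(j)$ whose vertices are all within distance $M$ of $j$. It suffices to show that $T$ meets this walk.

Suppose it does not. Then $\sigma(j)\in S_i$ for some $i$, and $K\cup O_i\subseteq T$, so $W_i\setminus T\subseteq S_i$. A vertex of $S_i$ belongs to no region other than $W_i$, so all vertices adjacent to it lie in $W_i$. By induction, the whole walk stays in $S_i$. But then $\sigma^*(j)\in W_i\cap O=O_i\subseteq T$, a contradiction. ∎

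Thus (7) holds, and Sections 2.4 and 3 apply with $\rho=\lceil12r/\eta\rceil=O(h^3/\epsilon^3)$. For an exact local optimum, (9) with $\tau=E=0$ reads $\operatorname{cost}(S)\le OPT$. This completes the proofs of Theorems 1 and 2.

## 5 General Metrics

Let $\eta=\epsilon/12$, and let $\phi$ map each centre of $O$ to a nearest centre of $S$. Put $K=\{s\in S:|\phi^{-1}(s)|>1/\eta\}$, so $|K|\le\eta|O|$. As the pairs $(S_i,O_i)$, take $(\{s\},\phi^{-1}(s))$ for each $s\in S\setminus K$, and $(\emptyset,\{o\})$ for each $o\in\phi^{-1}(K)$. This is a $(1/\eta,\eta)$-division, so (9) holds with $\rho=O(1/\epsilon^2)$.

Write $\delta_j=\delta(j,S)$ and $\delta_j^*=\delta(j,O)$. Every hybrid contains $\sigma^*(j)$ or $\phi(\sigma^*(j))$. The distance between these two centres is at most $\delta(\sigma^*(j),\sigma(j))\le\delta_j^*+\delta_j$. Hence (3) holds with $e_j=(2\delta_j^*+\delta_j)^q-\delta_j^q$.

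- For $k$-median, $E\le2\cdot OPT$. By (9), $\operatorname{cost}(S)\le3\cdot OPT/(1-\tau)$.
- For $k$-means, Cauchy–Schwarz gives $E\le4\cdot OPT+4\sqrt{OPT\cdot\operatorname{cost}(S)}$. By (9), the number $w=(1-\tau)\sqrt{\operatorname{cost}(S)}$ satisfies $w^2\le5\cdot OPT+4w\sqrt{OPT}$. So $w\le5\sqrt{OPT}$, that is, $\operatorname{cost}(S)\le25\cdot OPT/(1-\tau)^2$.

With $\tau=\epsilon/60$, these ratios are at most $3+\epsilon$ and $25+\epsilon$. Theorem 3 follows.

## Appendix A: Proof of Lemma 3

Let $\beta=h^{3/2}$. The separator theorem [1] states that the vertex set of a $p$-vertex graph with no $K_h$ minor can be written as $V_1\cup V_2$ so that:

- $|V_1\cap V_2|\le\beta\sqrt p$;
- $V_1\setminus V_2$ and $V_2\setminus V_1$ each have at most $2p/3$ vertices, and no edge joins them.

Put $r=(32\beta/\eta)^2$. Starting from $F$, recursively replace every set of $p>r$ vertices by the sets $V_1,V_2$ for the subgraph it induces. Each new set has at most $2p/3+\beta\sqrt p\le3p/4$ vertices. Every vertex and every edge remains inside some set. The final sets are the regions.

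A split replaces size $p$ by total size at most $(1+\beta/\sqrt p)\,p$. By induction on the recursion tree, $\sum_i|W_i|/|F|$ is at most the largest product of the factors $1+\beta/\sqrt p$ along a root-to-leaf path. Along such a path, the sets that are split have size above $r$, and each is at most $3/4$ the size of the previous one. The product is therefore at most
$$\exp\Bigl(\frac{\beta}{\sqrt r}\sum_{i\ge0}(3/4)^{i/2}\Bigr)\le e^{8\beta/\sqrt r}=e^{\eta/4}\le1+\eta/2.\qquad∎$$
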